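# Non-Stationary Reinforcement Learning: The Sufficiency of (Ordinary) Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider average-reward reinforcement learning (RL) in Markov decision processes (MDPs) whose rewards and transitions drift within variation budgets $B_r$ and $B_p$. Cheung, Simchi-Levi, and Zhu proved a dynamic regret bound of order $(B_r+B_p)^{1/4}T^{3/4}$ for Sliding Window UCRL2 with Confidence Widening (`SWUCRL2-CW`). We give a short, self-contained proof of their theorem for the same algorithm. If the drift near a time step is below the inverse diameter, a self-bounding inequality controls the span of the optimistic bias vector. Otherwise, the drift term of the bound already exceeds the regret of that step.

The argument makes no use of the widening, so it proves more than the original theorem. The term inversely proportional to the widening parameter disappears. With that parameter set to zero, the algorithm attains the optimal order $(B_r+B_p)^{1/3}T^{2/3}$.

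## 1. Introduction

Consider a decision-maker (DM) who controls an unknown, drifting MDP for $T$ steps. She builds confidence regions from her last $W$ observations and follows the best policy of the most favorable model in them. An analysis of this strategy must account for three costs:

- **Estimation:** A window contains only $W$ noisy samples.
- **Drift:** The samples come from earlier MDPs, which differ from the current one.
- **Amplification:** Errors in the transitions are multiplied by the span of the optimistic bias vector.

The third cost is the delicate one. In a stationary MDP the span is at most the diameter. Under drift the DM estimates a mixture of past MDPs, and the mixture can have a much larger diameter than any of its components.

### 1.1. Motivating Result

Cheung, Simchi-Levi, and Zhu (2019), henceforth CSZ, identified this obstacle and met it by widening each transition confidence region by $\eta>0$. Let there be $S>1$ states and $SA$ state-action pairs, and let $D$ be the maximum diameter. Their main theorem (Theorem 1) bounds the dynamic regret of `SWUCRL2-CW` by

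$$
\tilde O\left(\frac{B_pW}{\eta}+B_rW+\frac{\sqrt{SA}\,T}{\sqrt W}+D\left[B_pW+\frac{S\sqrt A\,T}{\sqrt W}+T\eta+\frac{SAT}{W}+\sqrt T\right]\right).\tag{1}
$$

Put $B=B_r+B_p$. For $W^*=S^{2/3}A^{1/2}(T/B)^{1/2}$ and $\eta^*=\sqrt{B_pW^*/T}$, their bound becomes

$$
\tilde O\left(DB^{1/4}S^{2/3}A^{1/2}T^{3/4}\right).\tag{2}
$$

Their proof uses twelve lemmas. It asks whether the true transition distribution lies in the widened region, and bounds the time spent in episodes where it does not by a packing argument.

### 1.2. Summary of Main Contributions

- **A shorter proof.** We never ask whether the true model lies in the confidence region. If $V$ is the transition drift over the recent past, the span $\sigma$ satisfies an inequality of the form
$$\sigma\le 3D+\tfrac12DV\sigma .$$
When $DV\le1$, this gives $\sigma\le6D$. When $DV>1$, the regret of a step is less than $DV$, a cost that (1) already includes. Table 1 lists the resulting savings.
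- **A stronger bound.** We obtain (1) without the term $B_pW/\eta$, for every $\eta\ge0$. Taking $\eta=0$ improves the leading term of (2) to $\tilde O(DB^{1/3}S^{2/3}A^{1/3}T^{2/3})$. The DM needs to know $B$, but neither $D$ nor the local variations.

| Task | CSZ | This paper |
|---|---|---|
| Bound the span | Locate the true transitions in the widened region | One self-bounding inequality |
| Handle the remaining episodes | Greedy packing and covering, three lemmas | Regret per step is at most 1 |
| Bound the radii, policy switches, and planning errors | Three separate estimates | One sum |
| Concentration | Self-normalized inequality | Chernoff bound |

*Table 1: Comparison of the two proofs.*

### 1.3. Paper Organization

Section 2 states the model, and Section 3 reviews earlier work. Section 4 presents the algorithm and the main theorem. Section 5 derives a consequence for unknown budgets, Section 6 revisits the counterexample of CSZ, and Section 7 concludes. Appendices A–C contain the entire proof of the main theorem.

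## 2. Problem Formulation

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$, and $\tilde O(\cdot)$ hides logarithmic factors. For a distribution $\mu$ and a function $\gamma$ on the states, let $\mu\gamma=\sum_s\mu(s)\gamma(s)$ and $\mathrm{sp}(\gamma)=\max\gamma-\min\gamma$. Centering $\gamma$ at the midpoint of its range shows that any two distributions satisfy

$$
|\mu\gamma-\mu'\gamma|\le\tfrac12\|\mu-\mu'\|_1\,\mathrm{sp}(\gamma).\tag{3}
$$

### 2.2. Learning Protocol

**Model Primitives:** The state set $\mathcal S$ has $S\ge2$ elements. State $s$ has action set $\mathcal A_s$, and $SA=\sum_s|\mathcal A_s|$. The horizon is $T\ge2$. The mean rewards $r_t(s,a)\in[0,1]$ and next-state distributions $p_t(s,a)$ are fixed in advance and unknown to the DM.

**Interaction:** The initial state is arbitrary. Let $\mathcal F_t$ be the history up to and including the state $s_t$ and action $a_t$. Given $\mathcal F_t$, the state $s_{t+1}$ has law $p_t(s_t,a_t)$, and the reward $R_t$ is 1-sub-Gaussian with mean $r_t(s_t,a_t)$.

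**Variation Budgets:** For $t<T$, let

$$
B_{r,t}=\max_{s,a}|r_{t+1}(s,a)-r_t(s,a)|,\qquad B_{p,t}=\max_{s,a}\|p_{t+1}(s,a)-p_t(s,a)\|_1 ,
$$

and set $B_{r,T}=B_{p,T}=0$. The budgets $B_r,B_p>0$ are upper bounds on $\sum_tB_{r,t}$ and $\sum_tB_{p,t}$.

**Dynamic Regret:** Let $\rho_t^*$ be the optimal long-run average reward of the stationary MDP $(r_t,p_t)$. It is attained by a stationary policy (Puterman 1994). Define

$$
\mathrm{Reg}_T=\sum_{t=1}^T\big(\rho_t^*-r_t(s_t,a_t)\big),\qquad \text{Dyn-Reg}_T=\mathbb E[\mathrm{Reg}_T].
$$

**Assumption 1 (Bounded Diameters).** *Every $p_t$ has diameter at most $D$. That is, for all $s\ne s'$, some stationary policy leads from $s$ to $s'$ under $p_t$ in at most $D$ expected steps.*

CSZ write $D_{\max}$ for $D$. Since $S\ge2$, we have $D\ge1$.

## 3. Related Works

### 3.1. RL in Stationary MDPs

UCRL2 and Extended Value Iteration are due to Jaksch et al. (2010). So is the decomposition of regret into confidence radii, a telescoping sum, and a martingale, which we follow. Our Lemma 2 is classical. It combines weak duality (Puterman 1994) with the diameter bound on the span (Bartlett and Tewari 2009, Jaksch et al. 2010).

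Our key step rests on the known fact that hitting times are stable under perturbations smaller than their inverse. This fact appears in simulation lemmas for stochastic shortest paths (Cohen et al. 2020, Tarbouriech et al. 2020). Boone (2025, Lemma D.7) states a version for diameters. We derive the form we need directly. Our contribution is to observe that this stability fails only where the desired regret bound is trivial.

### 3.2. RL in Non-Stationary MDPs

Gajane et al. (2018) analyze sliding-window UCRL2 with a bounded number of abrupt changes. They group time into batches and write off the episodes affected by a change. For variation budgets, the closest work is CSZ. Our Lemma 1 and Proposition 1 are counterparts of their Lemma 1 and Proposition 2. Their proposition assumes that the confidence region contains a model of small diameter, while ours assumes only small local drift.

The order $B^{1/3}T^{2/3}$ is known for other algorithms. Ortner et al. (2019) restart UCRL2 and widen its regions by the true variation of each phase, which must be supplied. Wei and Luo (2021) need only $B$ or $D$, and combine adaptive widening with multi-scale scheduling and non-stationarity tests. They too need guarantees from their base algorithm only when the drift is small. Neither work proves (1). We know of no earlier proof of this order in this model with unwidened regions.

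### 3.3. Non-Stationary Bandits

Garivier and Moulines (2011) analyze sliding-window UCB. Besbes et al. (2014) prove a lower bound of order $(AB_r)^{1/3}T^{2/3}$ for $1/A\le B_r\le T/A$. The order $B^{1/3}T^{2/3}$ therefore cannot be improved.

## 4. Sliding Window UCRL2 with or without Confidence Widening

### 4.1. Design Overview

We recall the `SWUCRL2-CW` algorithm of CSZ. Its inputs are a window size $W\in\mathbb N$, a widening parameter $\eta\ge0$, and $\delta\in(0,1/2]$. Put $L=\log(SAT/\delta)\ge1$.

The *window* of time $\tau$ is $\{q\ge1:\tau-W\le q<\tau\}$. Let $N_\tau(s,a)$ count the visits to $(s,a)$ in this window, and let $N_\tau^+=\max\{1,N_\tau\}$.

The algorithm follows one stationary policy in each *episode*. After an episode starts at time $\tau$, the next one starts at the first later time $t$ such that

- $t$ is a multiple of $W$, or
- the pair $(s,a)$ about to be played has already been played $N_\tau^+(s,a)$ times in the episode.

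### 4.2. Policy Construction

**Confidence Regions.** Let $\hat r_\tau(s,a)$ and $\hat p_\tau(s,a)$ be the empirical mean reward and next-state distribution in the window. Both are zero for an unvisited pair. Suppressing the argument $(s,a)$, define

$$
\begin{aligned}
H_{r,\tau}&=\{x\in[0,1]:|x-\hat r_\tau|\le\mathrm{rad}_{r,\tau}\},&\mathrm{rad}_{r,\tau}&=\sqrt{8L/N_\tau^+},\\
H_{p,\tau}&=\{\text{distributions }\mu:\|\mu-\hat p_\tau\|_1\le\mathrm{rad}_{p,\tau}+\eta\},&\mathrm{rad}_{p,\tau}&=\sqrt{8SL/N_\tau^+}.
\end{aligned}
$$

The optimistic reward is $\tilde r=\max H_{r,\tau}$. If that set is empty, any value in $[0,1]$ may be used.

**Extended Value Iteration.** Starting from zero, the DM iterates the operator

$$
(\mathcal Tu)(s)=\max_{a\in\mathcal A_s}\Big\{\tilde r(s,a)+\max_{\mu\in H_{p,\tau}(s,a)}\mu u\Big\}
$$

until the current iterate $\tilde\gamma$, called the *bias vector*, satisfies $\mathrm{sp}(\mathcal T\tilde\gamma-\tilde\gamma)\le1/\sqrt\tau$. During the episode she plays actions attaining the maximum in $\mathcal T\tilde\gamma$. With $\tilde\rho=\max_s(\mathcal T\tilde\gamma-\tilde\gamma)(s)$, the stopping rule reads

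$$
\tilde\rho-1/\sqrt\tau\ \le\ (\mathcal T\tilde\gamma)(s)-\tilde\gamma(s)\ \le\ \tilde\rho\qquad\text{for all }s.\tag{4}
$$

The iteration stops whenever the regions contain a communicating MDP (Jaksch et al. 2010, Theorem 7). This always holds here, since each $H_{p,\tau}(s,a)$ contains a distribution of full support. The algorithm is thus well defined, and our analysis uses nothing about the iteration except (4).

### 4.3. Performance Analysis: The Sufficiency of Ordinary Optimism

Let $\bar r_\tau(s,a)$ and $\bar p_\tau(s,a)$ be the averages of $r_q(s,a)$ and $p_q(s,a)$ over the times $q$ in the window at which $(s,a)$ was visited. For an unvisited pair, set them to $r_\tau(s,a)$ and $p_\tau(s,a)$. Define the events

$$
\mathcal E_\tau=\big\{|\hat r_\tau-\bar r_\tau|\le\mathrm{rad}_{r,\tau}\text{ and }\|\hat p_\tau-\bar p_\tau\|_1\le\mathrm{rad}_{p,\tau}\text{ for all pairs}\big\},\qquad \mathcal E=\bigcap_{\tau\in[T]}\mathcal E_\tau .
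$$

**Lemma 1.** $\Pr[\mathcal E]\ge1-\delta$.

Appendix A gives the proof. Next, split $[T]$ into the *blocks* $I_j=\{t\in[T]:\lfloor t/W\rfloor=j\}$, with $I_{-1}=\emptyset$. Each episode lies in one block $I_j$, and its window lies in $I_{j-1}\cup I_j$. We measure the local drift by the deterministic quantities

$$
V_{r,j}=\sum_{q\in I_{j-1}\cup I_j}B_{r,q},\qquad V_{p,j}=\sum_{q\in I_{j-1}\cup I_j}B_{p,q},\qquad \Delta_j=V_{r,j}+DV_{p,j}.
$$

**Proposition 1.** *Suppose that an episode starts at $\tau\in I_j$, that $\mathcal E_\tau$ holds, and that $\Delta_j\le1$. Then $\mathrm{sp}(\tilde\gamma)\le6D$, and every step $t$ of the episode satisfies*

$$
\rho_t^*-r_t(s_t,a_t)\le p_t(s_t,a_t)\tilde\gamma-\tilde\gamma(s_t)+6\Delta_j+3D\eta+9D\,\mathrm{rad}_{p,\tau}(s_t,a_t).\tag{5}
$$

Appendix B gives the proof. The hypothesis $\Delta_j\le1$ costs nothing, because the left side of (5) never exceeds 1. Summing over time, as we do in Appendix C, yields the main theorem.

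**Theorem 1.** *For any $W\in\mathbb N$ and $\eta\ge0$, let*

$$
\Gamma=12(B_r+DB_p)W+3DT\eta+96DS\sqrt{AL}\left(\frac{T}{\sqrt W}+\sqrt T\right).
$$

*Then `SWUCRL2-CW` satisfies $\text{Dyn-Reg}_T\le\Gamma+\delta T$. Moreover, $\mathrm{Reg}_T\le\Gamma+9D\sqrt{TL}$ with probability at least $1-2\delta$. In particular, the following hold for $\delta=1/T$.*

*(a) For all $W\le T$ and $\eta\ge0$,*
$$\text{Dyn-Reg}_T=\tilde O\left(B_rW+D\left[B_pW+\frac{S\sqrt A\,T}{\sqrt W}+T\eta\right]\right),$$
*which implies (1).*

*(b) For $W=\lceil W^*\rceil\le T$ and $\eta=\eta^*$, the bound (2) holds.*

*(c) For $\eta=0$ and $W=\lceil W^\circ\rceil$, where $W^\circ=(S\sqrt A\,T/B)^{2/3}$,*
$$\text{Dyn-Reg}_T=\tilde O\left(DB^{1/3}S^{2/3}A^{1/3}T^{2/3}+DS\sqrt{AT}\right).$$

**Remark 1 (Windows Longer than the Horizon).** The bound $\Gamma$ holds for every $W$. The condition $W\le T$ in (a) and (b) is implicit in CSZ and cannot simply be dropped. For arbitrarily large $W$ and sufficiently small budgets and $\eta$, both (1) and (2) would give regret $\tilde O(D\sqrt T)$ in a stationary MDP. When $SA\gg D$, this contradicts the $\Omega(\sqrt{DSAT})$ lower bound of Jaksch et al. (2010). If $B\ge1$ and $W^*>T$, then (2) exceeds $T$ and holds trivially.

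## 5. Bandit-over-Reinforcement Learning: Unknown Budgets

### 5.1. Design Overview

The `BORL` algorithm of CSZ restarts `SWUCRL2-CW`, with $L=\log(SAT^2)$, in epochs of length $H=\lfloor3S^{2/3}A^{1/2}T^{1/2}\rfloor$. In each epoch, the bandit algorithm EXP3.P selects a pair $(W,\eta)$. Its gain is the epoch's total reward divided by $H$. This normalization presumes $R_t\in[0,1]$, which we assume in this section only.

The window sizes are $\lfloor H^{i/k}\rfloor$ for $0\le i\le k=\lfloor\log H\rfloor$. There are $O(\log T)$ widening parameters, the smallest being $\eta_0=S^{1/3}A^{1/4}/(2\sqrt T)$.

### 5.2. Performance Analysis

Inserting Theorem 1 into the reduction of CSZ gives the following bound, proved in Appendix D.

**Theorem 2.** *If $R_t\in[0,1]$, then `BORL` satisfies*

$$
\text{Dyn-Reg}_T=\tilde O\left(DB^{1/3}S^{2/3}A^{1/3}T^{2/3}+DS^{2/3}A^{1/4}T^{3/4}\right).
$$

In the nontrivial range $B\le T$ we have $B^{1/3}T^{2/3}\le B^{1/4}T^{3/4}$. Theorem 2 therefore implies the parameter-free bound of CSZ, which is (2) with $B+1$ in place of $B$. Wei and Luo (2021) obtain the same dependence on $B$ and $T$ with a different base algorithm.

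## 6. The Perils of Drift Revisited

Proposition 3 of CSZ constructs MDPs of diameter 1 and a trajectory for which every model in the unwidened region has diameter $\Omega(\sqrt{W/\log W})$. This is consistent with our Proposition 1. In their example a deterministic transition changes its destination inside the window, so $\Delta_j\ge2$. The span may then be large, but the entire block costs at most $W\le W\Delta_j$, which the drift term covers.

CSZ dispense with widening under an extra assumption: for all $s,s'$, a fixed action moves from $s$ to $s'$ with probability at least $\zeta$ at all times. This forces every diameter to be at most $1/\zeta$. Their bound for that case (their Theorem 3) thus also follows from our Theorem 1(a).

## 7. Conclusion

We have reproved the dynamic regret bound of `SWUCRL2-CW` by comparing the local drift with the inverse diameter instead of the widening parameter. Below that threshold the span bounds itself, and above it the regret bound is trivial. Since the threshold appears only in the analysis, the DM needs neither to know it nor to widen her confidence regions.

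## References

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1).

Bartlett PL, Tewari A (2009) REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*.

Besbes O, Gur Y, Zeevi A (2014) Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.

Boone V (2025) Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064.

Bubeck S, Cesa-Bianchi N (2012) Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.* 5(1).

Cheung WC, Simchi-Levi D, Zhu R (2019) Non-stationary reinforcement learning: The blessing of (more) optimism. arXiv:1906.02922. Versions appeared in *ICML* (2020) and *Management Science* (2023). Our numbering refers to the arXiv text.

Cohen A, Kaplan H, Mansour Y, Rosenberg A (2020) Near-optimal regret bounds for stochastic shortest path. *ICML*.

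Gajane P, Ortner R, Auer P (2018) A sliding-window algorithm for Markov decision processes with arbitrarily changing rewards and transitions. arXiv:1805.10066.

Garivier A, Moulines E (2011) On upper-confidence bound policies for switching bandit problems. *ALT*.

Jaksch T, Ortner R, Auer P (2010) Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.* 11.

Ortner R, Gajane P, Auer P (2019) Variational regret bounds for reinforcement learning. *UAI*. arXiv:1905.05857.

Puterman ML (1994) *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Tarbouriech J, Pirotta M, Valko M, Lazaric A (2020) Improved sample complexity for incremental autonomous exploration in MDPs. *NeurIPS*. arXiv:2012.14755.

Wei CY, Luo H (2021) Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*. arXiv:2102.05406.

# Appendix. Supplementary

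## A. Proof of Lemma 1

Fix $\tau\in[T]$ and a pair $(s,a)$, and write $N=N_\tau(s,a)$. If $N=0$, both inequalities in $\mathcal E_\tau$ hold for this pair because the radii exceed 1. Consider sequences of two kinds:

$$
\xi_q=\pm\big(R_q-r_q(s_q,a_q)\big)\qquad\text{or}\qquad \xi_q=\theta(s_{q+1})-p_q(s_q,a_q)\theta,
$$

with a fixed sign or a fixed $\theta\in\{-1,1\}^{\mathcal S}$. Both satisfy $\mathbb E[e^{\lambda\xi_q}\mid\mathcal F_q]\le e^{\lambda^2/2}$, the second by Hoeffding's lemma.

Let $X$ be the sum of $\xi_q$ over the visits to $(s,a)$ in the window. Since $\mathcal F_q$ determines whether $q$ is such a visit, successive conditioning gives $\mathbb E[e^{\lambda X-\lambda^2N/2}]\le1$. For $n\ge1$ and $x>0$, Markov's inequality with $\lambda=x/n$ yields

$$
\Pr[N=n,\ X>x]\le e^{-x^2/(2n)}.
$$

When $N=n$, the quantity $n|\hat r_\tau-\bar r_\tau|$ is the larger of the two sums of the first kind. Likewise, $n\|\hat p_\tau-\bar p_\tau\|_1$ is the largest of the $2^S$ sums of the second kind. Take $x=\sqrt{8Ln}$ and $x=\sqrt{8SLn}$, respectively. A union bound over $\tau$, $n$, and $(s,a)$ gives

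$$
\Pr[\mathcal E^c]\le SAT^2\big(2e^{-4L}+(2e^{-4L})^S\big)\le4SAT^2e^{-4L}\le\delta.\qquad\blacksquare
$$

## B. Proof of Proposition 1

**Lemma 2.** *Let $(r,p)$ be a stationary MDP with $r\ge0$, diameter at most $D$, and optimal average reward $\rho^*$. If $r(s,a)+p(s,a)\gamma-\gamma(s)\le c$ for all pairs, then $\rho^*\le c$ and $\mathrm{sp}(\gamma)\le cD$.*

*Proof.* Let $x_0,x_1,\dots$ be the states under a stationary policy $\pi$. By hypothesis, $\gamma(x_n)+\sum_{k<n}\big(r(x_k,\pi(x_k))-c\big)$ is a supermartingale, and its increments are bounded. Hence every stopping time $\Lambda$ of finite mean satisfies

$$
\mathbb E\Big[\sum_{k<\Lambda}r(x_k,\pi(x_k))\Big]+\mathbb E[\gamma(x_\Lambda)]-\gamma(x_0)\le c\,\mathbb E[\Lambda].
$$

Take $\pi$ optimal and $\Lambda=n$, divide by $n$, and let $n\to\infty$. This gives $\rho^*\le c$, so $c\ge0$. Now start at $s$, and let $\Lambda$ be the hitting time of $s'$ under a policy with $\mathbb E[\Lambda]\le D$. This gives $\gamma(s')-\gamma(s)\le cD$. $\blacksquare$

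Fix a step $t$ of the episode. Drop the subscripts $\tau$ and $j$, and put $\sigma=\mathrm{sp}(\tilde\gamma)<\infty$. On $\mathcal E_\tau$, every pair satisfies

$$
\bar r\in H_r,\qquad \bar p\in H_p,\qquad |\bar r-r_t|\le V_r,\qquad \|\bar p-p_t\|_1\le V_p.\tag{6}
$$

The last two inequalities hold because $\bar r$ and $\bar p$ are averages over times in $I_{j-1}\cup I_j$, an interval containing $t$.

**The span bounds itself.** By (3), (6), and the upper bound in (4), every pair satisfies

$$
\begin{aligned}
r_t(s,a)+p_t(s,a)\tilde\gamma-\tilde\gamma(s)
&\le\bar r(s,a)+\bar p(s,a)\tilde\gamma-\tilde\gamma(s)+V_r+\tfrac12V_p\sigma\\
&\le\tilde\rho+V_r+\tfrac12V_p\sigma=:c .
\end{aligned}
$$

At a state maximizing $\tilde\gamma$ we have $\mathcal T\tilde\gamma-\tilde\gamma\le1$, so the lower bound in (4) gives $\tilde\rho\le2$. Apply Lemma 2 to $(r_t,p_t)$. Since $V_r\le1$ and $DV_p\le1$,

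$$
\sigma\le cD\le3D+\tfrac12\sigma .
$$

Thus $\sigma\le6D$. The other conclusion of Lemma 2 now reads

$$
\rho_t^*\le c\le\tilde\rho+3\Delta.\tag{7}
$$

**The action played.** Evaluate all quantities at $(s_t,a_t)$, and let $\tilde p$ maximize $\mu\tilde\gamma$ over $\mu\in H_p$. By $\mathcal E_\tau$ and (6),

$$
\tilde r\le r_t+V_r+2\,\mathrm{rad}_r,\qquad \|\tilde p-p_t\|_1\le V_p+\eta+2\,\mathrm{rad}_p .
$$

The action $a_t$ attains the maximum in $(\mathcal T\tilde\gamma)(s_t)$. Hence (4), (3), and $\sigma\le6D$ give

$$
\begin{aligned}
\tilde\rho&\le\tilde r+\tilde p\tilde\gamma-\tilde\gamma(s_t)+1/\sqrt\tau\\
&\le r_t+p_t\tilde\gamma-\tilde\gamma(s_t)+3\Delta+3D\eta+\big[\,6D\,\mathrm{rad}_p+2\,\mathrm{rad}_r+1/\sqrt\tau\,\big].
\end{aligned}
$$

We have $\mathrm{rad}_r\le\mathrm{rad}_p$, and $1/\sqrt\tau\le\mathrm{rad}_p$ because $N_\tau^+\le\tau$. The bracket is therefore at most $9D\,\mathrm{rad}_p$. Combining this with (7) proves (5). $\blacksquare$

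## C. Proof of Theorem 1

Consider a step $t\in I_j$ whose episode starts at $\tau$, and put $w_t=1/\sqrt{N_\tau^+(s_t,a_t)}$. Let $h_t$ be the episode's bias vector if $\mathcal E_\tau$ holds and $\Delta_j\le1$, and let $h_t=0$ otherwise. Then $h_t$ is $\mathcal F_t$-measurable, does not change within an episode, and has span at most $6D$. On every sample path,

$$
\rho_t^*-r_t(s_t,a_t)\le p_t(s_t,a_t)h_t-h_t(s_t)+6\Delta_j+3D\eta+9D\sqrt{8SL}\,w_t+\mathbf 1[\mathcal E^c].\tag{8}
$$

In the first case this is Proposition 1. In the second case the right side is at least 1.

**One sum.** Suppose that step $t$ is the $k$-th visit to $(s,a)$ in its block. Among these $k$ visits, those before $\tau$ lie in the window of $\tau$, and those from $\tau$ onward lie in the current episode. Each group has at most $N_\tau^+(s,a)$ members, so $w_t\le\sqrt{2/k}$. If $n(s,a)$ counts all visits to $(s,a)$ in the block, the Cauchy–Schwarz inequality gives

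$$
\sum_{t\in I_j}w_t\le\sum_{s,a}\sqrt{8\,n(s,a)}\le\sqrt{8SA|I_j|}.\tag{9}
$$

The same sum counts the episodes. Every episode of the block except the last plays some pair $N_\tau^+$ times, and so contributes at least $\sqrt{N_\tau^+}\ge1$ to (9). A nonempty block thus has at most $1+\sqrt{8SA|I_j|}\le4\sqrt{SA|I_j|}$ episodes.

**Summation.** The variables $Y_t=p_t(s_t,a_t)h_t-h_t(s_{t+1})$ are martingale differences with $|Y_t|\le6D$. The terms involving $h_t$ in (8) equal $Y_t+h_t(s_{t+1})-h_t(s_t)$, and the last difference telescopes to at most $6D$ per episode. By (9), telescoping and radii together cost block $j$ at most

$$
24D\sqrt{SA|I_j|}+72DS\sqrt{AL|I_j|}\le96DS\sqrt{AL|I_j|}.
$$

There are at most $T/W+1$ blocks, so $\sum_j\sqrt{|I_j|}\le T/\sqrt W+\sqrt T$ by Cauchy–Schwarz. Each time step contributes to at most two of the $\Delta_j$, so $\sum_j|I_j|\Delta_j\le2W(B_r+DB_p)$. Summing (8) gives

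$$
\mathrm{Reg}_T\le\Gamma+\sum_{t=1}^TY_t+T\,\mathbf 1[\mathcal E^c].
$$

Taking expectations and using Lemma 1 proves $\text{Dyn-Reg}_T\le\Gamma+\delta T$. By the Azuma–Hoeffding inequality, $\sum_tY_t\le6D\sqrt{2T\log(1/\delta)}\le9D\sqrt{TL}$ with probability at least $1-\delta$. Together with Lemma 1, this proves the high-probability bound.

**Parameter choices.** Part (a) holds because $\sqrt T\le T/\sqrt W$ when $W\le T$. Parts (b) and (c) are trivial if $B>T$, since the regret is at most $T$. If $B\le T$, then $W^*,W^\circ\ge1$, so rounding up at most doubles them. Part (b) follows from (a) and

$$
BW^*\le S^{2/3}A^{1/2}B^{1/4}T^{3/4},\qquad
\frac{S\sqrt A\,T}{\sqrt{W^*}}=S^{2/3}A^{1/4}B^{1/4}T^{3/4},\qquad
T\eta^*\le S^{1/3}A^{1/4}B^{1/4}T^{3/4}.
$$

Part (c) follows from the formula for $\Gamma$ and $BW^\circ=S\sqrt A\,T/\sqrt{W^\circ}=B^{1/3}S^{2/3}A^{1/3}T^{2/3}$. $\blacksquare$

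## D. Proof of Theorem 2

We use the standard guarantee for EXP3.P (Auer et al. 2002; Bubeck and Cesa-Bianchi 2012, Section 3.2). With $K$ arms, $n$ rounds, and gains in $[0,1]$ chosen by an adaptive adversary, its expected total gain is at least that of any fixed arm minus $O(\sqrt{nK\log K})$.

The theorem is trivial if $B>T$ or $H>T$. Otherwise there are $n\le2T/H$ epochs. At the start of each epoch, imagine an independent run of every pair $(W,\eta)$ from the current state, with the DM following the run she selects. These runs define the gains of an adaptive adversary. Since $K$ is polylogarithmic, `BORL` loses $\tilde O(H\sqrt n)=\tilde O(\sqrt{TH})$ in expectation against the runs of any fixed pair $(W,\eta_0)$.

Theorem 1 holds for every initial state. Apply it to each of these runs, using the epoch's length $T_i\le H$, its own variations, and $\delta=T_i/T^2$. Since $W\le H$, we have $\sum_i\sqrt{T_i}\le2T/\sqrt W$. Therefore

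$$
\text{Dyn-Reg}_T=\tilde O\left(\sqrt{TH}+D\left[BW+T\eta_0+\frac{S\sqrt A\,T}{\sqrt W}\right]\right).
$$

Because $H^{1/k}\le e^2$, the grid contains a $W$ within a factor $2e^2$ of $\min\{W^\circ,H\}$. For this choice,

$$
BW+\frac{S\sqrt A\,T}{\sqrt W}=O\left(B^{1/3}S^{2/3}A^{1/3}T^{2/3}+\frac{S\sqrt A\,T}{\sqrt H}\right).
$$

Each of $\sqrt{TH}$, $T\eta_0$, and $S\sqrt A\,T/\sqrt H$ is $O(S^{2/3}A^{1/4}T^{3/4})$, which completes the proof. $\blacksquare$
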